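# A Short Proof and a Correction of the Non-Singular Margin Bound for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be attacked through its input and its weights at once. The main theorem of Tsai, Hsu, Yu and Chen (2021) bounds the resulting change in a pairwise class margin by a sum $\tau+\zeta$. As printed, that theorem is false: we give a three-layer ReLU network that it certifies and whose prediction can be flipped. The error lies in the numbers that $\zeta$ uses to bound the hidden activations. We correct those numbers, keep every other factor, and prove the result in a few lines. The input is treated as one more layer, and a single estimate, applied once per layer, produces each term of the bound. The corrected theorem contains every valid bound of the same form. Its explicit version differs from the printed formula only at second order in the weight radii.

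**Index Terms:** margin bound, input perturbation, weight perturbation, non-singular adversarial robustness, hybrid argument

## 1. Introduction

Small changes to an input can alter the prediction of a neural network [3], and so can changes to its stored weights [4]. Tsai et al. [1] call a network *non-singularly* robust if it withstands both together. Their main result [1, Theorem 2] states that a joint perturbation raises a pairwise margin by at most an input term $\tau$ plus a weight term $\zeta$.

Their argument has three parts. It splits off the output layer, unrolls a two-term error recursion through the hidden layers, and then propagates the input error separately. Along the way it assumes that pushing every neuron upward maximizes the activations of all later layers. Negative weights break this assumption, and the printed inequality fails with it. We therefore prove a corrected statement, since the literal one has no proof. Our contributions are the following.

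- We prove the corrected bound (Theorem 2) for all the networks and radii considered in [1]. One estimate covers the input, the hidden layers and the output layer, and there is no error recursion to unroll. The proof consists of Lemma 1 and Appendix A.2 and uses no outside result.
- We show that the correction gives up no strength: its condition on the activation bounds is necessary. We also recover the printed inequality exactly under a sign condition, and up to second order in general (Proposition 1).
- We refute the printed inequality with an example that can be checked by hand (Section 4).

## 2. Related Works

For input perturbations, bounding a network's sensitivity by a product of operator norms goes back at least to [3]. For weight perturbations, the usual proofs are inductions over the layers, both in generalization theory [5, 6] and in quantization [7, 8]. The weight-only part of the bound in [1] reappears as Theorem 2 of [2], with the same error. We know of no other proof of the joint bound and no earlier report of the error.

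The closest argument to ours is that of Long and Sedghi [9], who replace one layer at a time and add up the changes. We take this device from them. They keep the input fixed and use the same Lipschitz constant for every replacement, so their order of replacement does not matter. We count the input as a layer, keep the individual cost of each replacement, and choose the order in which those costs are exactly the terms of $\tau+\zeta$.

Two other ingredients are standard. Folding the margin into the last layer is used in [10]. Our explicit activation bounds are interval bound propagation [10], which was applied to perturbed weights in [11, 12].

## 3. Main Results

Section 3.1 fixes notation and recalls the claim of [1]. Section 3.2 illustrates the argument on a four-layer network and states the theorems. Section 3.3 draws the consequence for the training loss.

### 3.1 Notations and Preliminary

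Matrix norms are induced norms, so $\|\mathbf W\|_\infty$ is the largest $\ell_1$ norm of a row and $\|\mathbf W\|_1$ is the largest $\ell_1$ norm of a column. Row $i$ of $\mathbf W$ is $W_{i,:}$. Inequalities between vectors or matrices are entrywise, and empty products equal $1$.

**Preliminary.** Let $L\ge2$ and
$$f_{\boldsymbol W}(\mathbf x)=\mathbf W^L\rho(\mathbf W^{L-1}\cdots\rho(\mathbf W^1\mathbf x)),$$
where $\mathbf W^m$ has $d_m$ columns. The activation $\rho$ acts entrywise and is non-negative, non-decreasing and 1-Lipschitz. Fix two classes $i\neq j$ and write $f^{ij}=[f]_i-[f]_j$.

A perturbation $(\widehat{\boldsymbol W},\hat{\mathbf x})$ is *admissible* if it moves each entry of $\mathbf W^m$ by at most $\epsilon_m$ and each entry of $\mathbf x$ by at most $\epsilon_{\mathbf x}$. We wish to bound
$$\Delta:=f^{ij}_{\widehat{\boldsymbol W}}(\hat{\mathbf x})-f^{ij}_{\boldsymbol W}(\mathbf x).$$
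Put $\mathbf z^0_{\boldsymbol W}=\mathbf x$ and $\mathbf z^k_{\boldsymbol W}=\rho(\mathbf W^k\mathbf z^{k-1}_{\boldsymbol W})$. The vectors $\mathbf z^k_{\widehat{\boldsymbol W}}$ are defined in the same way, from the perturbed weights and the *clean* input. Set
$$n_m=\|\mathbf W^m\|_\infty,\quad \delta_m=\epsilon_m\quad(m<L),\qquad n_L=\|W^L_{i,:}-W^L_{j,:}\|_1,\quad \delta_L=2\epsilon_L .$$
For a list of numbers $H=(H_0,\dots,H_{L-1})$, define
$$\tau=\epsilon_{\mathbf x}\prod_{m=1}^{L}(n_m+d_m\delta_m),\qquad \zeta(H)=\sum_{k=1}^{L}\delta_kH_{k-1}\prod_{m=k+1}^{L}n_m. \tag{1}$$

In this notation, Theorem 2 of [1] claims that
$$\Delta\le\tau+\zeta(H^*),\qquad H^*_k=\|\mathbf h^{k*}\|_1. \tag{2}$$
Here $\mathbf h^{0*}=\mathbf x$ and $\mathbf h^{k*}=\rho(\mathbf W^{k*}\mathbf h^{(k-1)*})$, with
$$W^{1*}_{p,q}=W^1_{p,q}+\epsilon_1\operatorname{sgn}([\mathbf x]_q),\qquad W^{k*}_{p,q}=W^k_{p,q}+\epsilon_k\quad(k\ge2).$$
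(For $L=2$, a literal reading of [1] counts the term $k=1$ twice, which only enlarges the bound.)

### 3.2 Case Study: Perturbing one layer at a time

Take $L=4$, and regard $\mathbf x$ as a one-column matrix acting on the number $1$. We pass from the clean network to the perturbed one in five swaps, with the input last. The cost of a swap is at most its radius, times the $\ell_1$ norm of the vector entering that layer, times the norms of the layers after it.

| Swap | Entering vector | Later layers | Bound on the change in margin |
|---|---|---|---|
| $\mathbf W^1$ | $\mathbf x$ | clean | $\delta_1\lVert\mathbf x\rVert_1\,n_2n_3n_4$ |
| $\mathbf W^2$ | $\mathbf z^1_{\widehat{\boldsymbol W}}$ | clean | $\delta_2\lVert\mathbf z^1_{\widehat{\boldsymbol W}}\rVert_1\,n_3n_4$ |
| $\mathbf W^3$ | $\mathbf z^2_{\widehat{\boldsymbol W}}$ | clean | $\delta_3\lVert\mathbf z^2_{\widehat{\boldsymbol W}}\rVert_1\,n_4$ |
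| $\mathbf W^4$ | $\mathbf z^3_{\widehat{\boldsymbol W}}$ | none | $\delta_4\lVert\mathbf z^3_{\widehat{\boldsymbol W}}\rVert_1$ |
| $\mathbf x$ | $1$ | perturbed | $\epsilon_{\mathbf x}\prod_{m=1}^4(n_m+d_m\delta_m)$ |

The first four rows are the terms of $\zeta$, and the fifth is $\tau$.

To bound the entering vectors explicitly, start from $\underline{\mathbf h}^0=\overline{\mathbf h}^0=\mathbf x$ and let
$$[\overline{\mathbf h}^k]_p=\rho\Big(\sum_q\max S^k_{p,q}\Big),\qquad [\underline{\mathbf h}^k]_p=\rho\Big(\sum_q\min S^k_{p,q}\Big), \tag{3}$$
where $S^k_{p,q}$ consists of the four products of $W^k_{p,q}\pm\epsilon_k$ with $[\underline{\mathbf h}^{k-1}]_q$ and $[\overline{\mathbf h}^{k-1}]_q$. Write $\overline H_k=\|\overline{\mathbf h}^k\|_1$.

**Theorem 1 (input and one layer).** *If an admissible perturbation changes only $\mathbf x$ and $\mathbf W^N$, then*
$$|\Delta|\le\Big\{\delta_N\|\mathbf z^{N-1}_{\boldsymbol W}\|_1+\epsilon_{\mathbf x}(n_N+d_N\delta_N)\prod_{m=1}^{N-1}n_m\Big\}\prod_{m=N+1}^{L}n_m. \tag{4}$$
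*If $N=L$ and $\rho(0)=0$, then also*
$$|\Delta|\le\epsilon_{\mathbf x}\prod_{m=1}^Ln_m+2\epsilon_L(\|\mathbf x\|_1+d_1\epsilon_{\mathbf x})\prod_{m=1}^{L-1}\|\mathbf W^m\|_1. \tag{5}$$

*Proof:* Given in Appendix A.1.

These are the two cases of [1, Theorem 1]. The condition $\rho(0)=0$ is absent there, but (5) needs it. With $L=2$, one sigmoid unit and $\mathbf W^1=0$, the right side of (5) is $0$, while $\Delta$ can equal $\epsilon_2$.

**Theorem 2 (input and all layers).** *For every admissible perturbation and every $H$ with $H_k\ge\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1$ for $0\le k<L$,*
$$\big|f^{ij}_{\widehat{\boldsymbol W}}(\hat{\mathbf x})-f^{ij}_{\boldsymbol W}(\mathbf x)\big|\le\tau+\zeta(H). \tag{6}$$
*The choice $H=\overline H$ is valid for all admissible perturbations.*

*Proof:* Given in Appendix A.2.

The next statement compares (6) with the printed claim (2). It plays no part in the proof of Theorem 2.

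**Proposition 1 (strength of the corrected bound).**

1. *If $L=2$, or more generally if $\mathbf W^{k*}\ge0$ for $2\le k<L$, then $\overline H=H^*$. Hence (2) holds as printed.*
2. *For any fixed network and input, $\zeta(\overline H)=\zeta(H^*)+O(\epsilon^2)$ as $\epsilon=\max_m\epsilon_m\to0$.*
3. *Consider any rule that sets $H_0=\|\mathbf x\|_1$ and computes $H_k$ from $\mathbf x$, the first $k$ layers and their radii, as $H^*$ does. Then $\Delta\le\tau+\zeta(H)$ holds for all networks, inputs, radii and admissible perturbations if and only if the rule always gives $H_k\ge\max_{\widehat{\boldsymbol W}}\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1$, the maximum being over admissible weights.*

*Proof:* Given in Appendix A.3.

By part 3, every rule of this kind that makes (2) true is a special case of Theorem 2.

### 3.3 Consequence for the theory-inspired loss

The loss of [1] penalizes $\tau$ and $\zeta(H^*)$. Showing the pair of classes as a superscript, its corrected form for a label $y$ is
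$$\ell_{\rm cls}(f_{\boldsymbol W}(\mathbf x),y)+\alpha\max_{y'\ne y}\tau^{y'y}+\beta\max_{y'\ne y}\zeta^{y'y}(\overline H),\qquad \alpha,\beta\ge0,$$
where $\ell_{\rm cls}$ is the classification loss. The penalized quantities now give a valid certificate. If $f^{y'y}_{\boldsymbol W}(\mathbf x)+\tau^{y'y}+\zeta^{y'y}(\overline H)<0$ for all $y'\neq y$, then every admissible perturbation leaves the prediction at $y$.

We have not trained models with this loss. The accuracies reported in [1] were measured under attack and do not depend on the validity of (2).

## 4. Counterexample

### 4.1 Setup

We use a ReLU network with $L=3$, scalar input $\mathbf x=1$, hidden widths $2$ and $25$, and two classes:
$$\mathbf W^1=\begin{pmatrix}1\\1\end{pmatrix},\qquad \mathbf W^2=\begin{pmatrix}0.9&-0.1\\0.9&-1.1\\ \vdots&\vdots\\0.9&-1.1\end{pmatrix},\qquad \mathbf W^3=\begin{pmatrix}0&0&\cdots&0\\1&0&\cdots&0\end{pmatrix}.$$
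The row $(0.9,-1.1)$ occurs $24$ times. Take $(i,j)=(1,2)$, $\epsilon_1=\epsilon_2=\epsilon_3=0.1$ and $\epsilon_{\mathbf x}=0.01$. All decimals below are exact.

### 4.2 Evaluation

**The printed bound.** We have $\mathbf z^2_{\boldsymbol W}=(0.8,0,\dots,0)$, so the clean margin is $-0.8$. Also $(n_1,n_2,n_3)=(1,2,1)$. The rows of $\mathbf W^{2*}$ are $(1,0)$ and $24$ copies of $(1,-1)$. Thus $\mathbf h^{1*}=(1.1,1.1)$ and $\mathbf h^{2*}=(1.1,0,\dots,0)$, and
$$\tau=0.01\cdot1.1\cdot2.2\cdot6=0.1452,\qquad \zeta(H^*)=0.2+0.22+0.22=0.64.$$
According to (2), every perturbed margin is at most $-0.0148$, so class 2 should always win.

**The attack.** Keep $\hat{\mathbf x}=1$, and take $\hat{\mathbf W}^1=(1.1,\,0.9)^{\mathsf T}$ and $\hat{\mathbf W}^2=\mathbf W^{2*}$. Add $0.1$ to each entry in the first row of $\mathbf W^3$, and subtract $0.1$ from each entry in the second. Then $\mathbf z^2_{\widehat{\boldsymbol W}}=(1.1,0.2,\dots,0.2)$ and
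$$f^{12}_{\widehat{\boldsymbol W}}(\hat{\mathbf x})=-0.8\cdot1.1+24\cdot0.2\cdot0.2=0.08>0.$$
Class 1 wins, so (2) is false.

The faulty step is inequality (e) in the proof of [1, Lemma 1], which relies on $\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1\le\|\mathbf h^{k*}\|_1$. For $k=2$ the two sides here are $5.9$ and $1.1$. Recursion (3) gives the correct maximum, $\overline H_2=5.9$.

No constant factor repairs (2). Set $\mathbf W^3=0$ and $\epsilon_{\mathbf x}=0$, and use $r\ge1$ repeated rows in place of $24$. Then $\tau+\zeta(H^*)=0.22$, while the same attack gives $\Delta=0.22+0.04r$. This variant also refutes the weight-only statements [1, Lemma 1] and [2, Theorem 2].

## 5. Conclusion

The joint margin bound is a sum of $L+1$ instances of one estimate, obtained by perturbing the layers from first to last and then the input. The formula in [1] fails because its activation bounds can be too small. With valid activation bounds, every other factor stands as originally stated.

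## A. Proof of Theorems

Write the margin as
$$\mathbf A^L\rho\big(\mathbf A^{L-1}\cdots\rho(\mathbf A^1\mathbf A^0\,1)\big),$$
where initially $\mathbf A^0=\mathbf x$, $\mathbf A^m=\mathbf W^m$ for $0<m<L$, and $\mathbf A^L=W^L_{i,:}-W^L_{j,:}$. Put $\delta_0=\epsilon_{\mathbf x}$. To *swap* layer $k$ is to replace $\mathbf A^k$ by its perturbed version, which moves each entry by at most $\delta_k$. For $m\ge1$, the norm $\|\mathbf A^m\|_\infty$ is $n_m$ before layer $m$ is swapped. It is at most $n_m+d_m\delta_m$ afterwards, since a row has $d_m$ entries.

**Lemma 1 (one swap).** *Whichever other layers have been swapped, swapping layer $k$ changes the margin by at most*
$$\delta_k\,\|\mathbf v\|_1\prod_{m=k+1}^{L}\|\mathbf A^m\|_\infty,$$
*where $\mathbf v$ is the vector that $\mathbf A^k$ currently multiplies ($\mathbf v=1$ if $k=0$).*

*Proof.* The swap leaves $\mathbf v$ unchanged, so each entry of $\mathbf A^k\mathbf v$ moves by at most $\delta_k\|\mathbf v\|_1$. From there on, $\rho$ does not increase $\ell_\infty$ distances, and each $\mathbf A^m$ multiplies them by at most $\|\mathbf A^m\|_\infty$. ∎

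### A.1 Theorem 1: One Layer

Swap layer $N$ and then layer $0$. The two bounds from Lemma 1 add up to (4).

For (5), swap layer $0$ and then layer $L$. The costs are at most $\epsilon_{\mathbf x}\prod_{m=1}^L n_m$ and $2\epsilon_L\|\mathbf v\|_1$, where $\mathbf v=\rho(\mathbf W^{L-1}\cdots\rho(\mathbf W^1\hat{\mathbf x}))$. Since $\rho(0)=0$, we have $|\rho(t)|\le|t|$. Hence $\|\mathbf v\|_1\le(\|\mathbf x\|_1+d_1\epsilon_{\mathbf x})\prod_{m=1}^{L-1}\|\mathbf W^m\|_1$. ∎

### A.2 Theorem 2: All Layers

Swap the layers in the order $1,2,\dots,L,0$, and apply Lemma 1 each time. When layer $k\ge1$ is swapped, it multiplies $\mathbf z^{k-1}_{\widehat{\boldsymbol W}}$ and all later layers are clean. Its cost is therefore at most $\delta_kH_{k-1}\prod_{m>k}n_m$, the $k$-th term of $\zeta(H)$. When layer $0$ is swapped, it multiplies $1$ and all later layers are perturbed, so its cost is at most $\tau$. Adding the costs gives (6).

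For the last assertion, a product of two numbers from given intervals lies between the least and greatest of the four endpoint products. As $\rho$ is non-decreasing, (3) carries the inequality $\underline{\mathbf h}^k\le\mathbf z^k_{\widehat{\boldsymbol W}}\le\overline{\mathbf h}^k$ from each layer to the next, starting with equality at $k=0$. As $\rho\ge0$, it follows that $\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1\le\overline H_k$. ∎

### A.3 Proposition 1: Comparison with the Printed Bound

*Part 1.* We have $\max S^1_{p,q}=W^1_{p,q}[\mathbf x]_q+\epsilon_1|[\mathbf x]_q|$, so $\overline{\mathbf h}^1=\mathbf h^{1*}$. For $k\ge2$ we have $0\le\underline{\mathbf h}^{k-1}\le\overline{\mathbf h}^{k-1}$, and so
$$\max S^k_{p,q}=\begin{cases}W^{k*}_{p,q}\,[\overline{\mathbf h}^{k-1}]_q&\text{if }W^{k*}_{p,q}\ge0,\\ W^{k*}_{p,q}\,[\underline{\mathbf h}^{k-1}]_q&\text{otherwise.}\end{cases}$$
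Under the sign condition only the first case occurs, and $\overline{\mathbf h}^k$ obeys the recursion that defines $\mathbf h^{k*}$.

*Part 2.* For $\epsilon\le1$, all entries of the vectors in (3) are bounded in absolute value by a constant $C$ that depends only on the network and $\mathbf x$. Let $g_k=\|\overline{\mathbf h}^k-\underline{\mathbf h}^k\|_\infty$. Two elements of $S^k_{p,q}$ differ by at most $|W^k_{p,q}|\,g_{k-1}+2C\epsilon$, so $g_k\le n_kg_{k-1}+2Cd_k\epsilon$. Since $g_0=0$, each $g_k$ is $O(\epsilon)$.

The starred weights are admissible, so $\underline{\mathbf h}^k\le\mathbf h^{k*}\le\overline{\mathbf h}^k$ and $\overline H_k-H^*_k=O(\epsilon)$. In (1), this difference is multiplied by $\delta_{k+1}\le2\epsilon$ and by fixed norms.

*Part 3.* Sufficiency is Theorem 2. For necessity, take any input and any first $k\ge1$ layers with their radii. Append a two-class output layer $\mathbf W^{k+1}=0$ with $\epsilon_{k+1}=\tfrac12$, and set $\epsilon_{\mathbf x}=0$. Then $n_{k+1}=0$ and $\tau+\zeta(H)=H_k$.

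Perturb the first $k$ layers in any admissible way. Set all entries of output row $i$ to $\tfrac12$ and all entries of row $j$ to $-\tfrac12$. Since $\rho\ge0$, this gives $\Delta=\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1$. The assumed bound therefore forces $H_k\ge\|\mathbf z^k_{\widehat{\boldsymbol W}}\|_1$. ∎
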